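\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\RR{\mathbb{R}}
\def\va{\mathbf{a}}
\def\vb{\mathbf{b}}

\title{A short proof of pseudo-convexity in generalised rational approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D\'iaz Mill\'an, Sukhorukova and Ugon proved that the maximal deviation in
generalised rational approximation is pseudo-convex in the sense of Penot and
Quang, and that its Clarke subdifferential is pseudo-monotone. We obtain both
statements from one application of the triangle inequality and the definition
of the subdifferential. The proof uses no active points, no subdifferential
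calculus and no characterisation of generalised convexity. Separately, we give a
counterexample to the convergence statement for their linesearch algorithm, and
show that a method with prescribed steps does converge.
\end{abstract}

\section{Introduction}

Let $I\subset\RR$ be a non-empty compact set, and let $f$, $g_0,\dots,g_n$ and
$h_0,\dots,h_m$ be continuous real functions on $I$. A vector of coefficients
$x=(\va,\vb)\in\RR^{n+1}\times\RR^{m+1}$ determines two linear forms
\[
p_x(t)=\sum_{i=0}^n a_ig_i(t),\qquad q_x(t)=\sum_{j=0}^m b_jh_j(t).
\]
The generalised rational approximation problem of Cheney and Loeb~\cite{CL} can
be written as
\begin{equation}\label{problem}
\min_{x\in C}\Psi(x),\qquad
\Psi(x)=\max_{t\in I}\left|f(t)-\frac{p_x(t)}{q_x(t)}\right|,
\end{equation}
where $C=\{x: q_x(t)\ge1\ \forall t\in I\}$. Monomial bases give Chebyshev
rational approximation. The maximal deviation $\Psi$ is defined on the open
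convex set
\[
\Omega=\{x: q_x(t)>0\ \forall t\in I\}\supset C.
\]

Barrodale~\cite{Bar} showed that minimax rational approximation has a strictly
quasi-convex objective function, and quasi-convexity underlies the more recent
methods in~\cite{DPSU,PS}. These properties do not exclude stationary points that
are not minimisers, as $s\mapsto s^3$ shows. D\'iaz Mill\'an, Sukhorukova and
Ugon~\cite[Theorem~3]{DSU} proved that $\Psi$ is pseudo-convex and that its Clarke
subdifferential $\partial\Psi$ is pseudo-monotone. This is the theorem we reprove.

The proof in~\cite{DSU} has five ingredients:
\begin{enumerate}
\item the quasi-convexity of $\Psi$;
\item the description of $\partial\Psi$ as the convex hull of the active
gradients~\cite[Theorem~10.31]{RW};
\item a computation, following~\cite{CL}, which shows that stationary points are
global minimisers;
\item Aussel's characterisation of pseudo-convexity~\cite[Theorem~4.1]{Aus};
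\item a general theorem leading from pseudo-convexity to pseudo-monotonicity
(see~\cite{DH,PQ}).
\end{enumerate}
One could shorten it by using the pseudo-linearity of linear fractional functions
(see~\cite{CC}) at each active point. That route still rests on the second
ingredient, the subdifferential formula for a maximum of infinitely many functions.

Our proof uses none of the five. We clear the denominator and estimate $\Psi$
along a segment. This device is classical: the resulting linear error is the basis
of the differential correction algorithm~\cite{BPR}, and convexity inequalities
with modified weights are the subject of Bector and Singh~\cite{BS}. Our
observation is that the estimate, applied to the nearby translates of the segment,
bounds exactly the difference quotient that defines Clarke's derivative. It holds
whichever endpoint has the larger deviation, so it gives both parts of the theorem.

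Section~\ref{sec:prelim} recalls the definitions, and Section~\ref{sec:main}
contains the proof. Section~\ref{sec:vi}, on which the proof does not depend,
concerns the convergence statement~\cite[Theorem~4]{DSU}.
Section~\ref{sec:concl} concludes. All references to~\cite{DSU} are to the arXiv
text of November 2020.

\section{Preliminary results}\label{sec:prelim}

The function $\Psi$ is locally Lipschitz on $\Omega$. Indeed, if $B\subset\Omega$
is a closed ball, then $q_x(t)$ has a positive minimum on $B\times I$. Hence the
gradients of the functions $x\mapsto f(t)-p_x(t)/q_x(t)$ are bounded on $B$,
uniformly in $t$. A common Lipschitz constant is preserved by absolute values and
maxima.

\begin{definition}[\cite{Cla}]
The \emph{Clarke subdifferential} $\partial\Psi(x)$ at $x\in\Omega$ is the set of
vectors $u$ such that, for every direction $d$,
\begin{equation}\label{clarke}
\langle u,d\rangle\le
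\limsup_{z\to x,\ \tau\downarrow0}\frac{\Psi(z+\tau d)-\Psi(z)}{\tau}.
\end{equation}
\end{definition}

\begin{definition}[\cite{Aus,PQ}]
The function $\Psi$ is \emph{pseudo-convex} on $\Omega$ if, for all
$x,y\in\Omega$ and $u\in\partial\Psi(x)$,
\[
\langle u,y-x\rangle\ge0\ \Longrightarrow\ \Psi(y)\ge\Psi(x).
\]
The operator $\partial\Psi$ is \emph{pseudo-monotone} on $\Omega$ if, for all
$x,y\in\Omega$, $u\in\partial\Psi(x)$ and $v\in\partial\Psi(y)$,
\[
\langle u,y-x\rangle\ge0\ \Longrightarrow\ \langle v,y-x\rangle\ge0.
\]
\end{definition}

\section{Pseudo-convexity of the maximal deviation}\label{sec:main}

We show that $\Psi$ satisfies the subgradient inequality of convex analysis up to
a positive factor.

\begin{lemma}\label{key}
For all $x,y\in\Omega$ there is $t\in I$ such that
\begin{equation}\label{subgrad}
\langle u,y-x\rangle\le\frac{q_y(t)}{q_x(t)}\bigl(\Psi(y)-\Psi(x)\bigr)
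\qquad\text{for all }u\in\partial\Psi(x).
\end{equation}
\end{lemma}

\begin{proof}
The functions $q_z$ and $e_z=fq_z-p_z$ depend linearly on $z$, and
$|e_z|\le\Psi(z)q_z$ on $I$ for every $z\in\Omega$. Put $d=y-x$. Let $0<\tau<1$,
and let $z$ be so close to $x$ that $z$ and $z+d$ lie in $\Omega$. Since
$z+\tau d=(1-\tau)z+\tau(z+d)$, the triangle inequality gives, on $I$,
\begin{align*}
|e_{z+\tau d}|&\le(1-\tau)\Psi(z)\,q_z+\tau\Psi(z+d)\,q_{z+d}\\
&=\Psi(z)\,q_{z+\tau d}+\tau\bigl(\Psi(z+d)-\Psi(z)\bigr)q_{z+d}.
\end{align*}
Dividing by $q_{z+\tau d}>0$ and maximising over $I$, we obtain
\[
\frac{\Psi(z+\tau d)-\Psi(z)}{\tau}\le
\max_{t\in I}\left[\frac{q_{z+d}(t)}{q_{z+\tau d}(t)}
\bigl(\Psi(z+d)-\Psi(z)\bigr)\right].
\]
As $z\to x$ and $\tau\downarrow0$, the bracket tends to the right-hand side
of~\eqref{subgrad} uniformly in $t$, because $\Psi$ is continuous and
$\min_Iq_x>0$. By~\eqref{clarke}, inequality~\eqref{subgrad} holds for any
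$t\in I$ that maximises its right-hand side.
\end{proof}

\begin{theorem}\label{main}
The function $\Psi$ is pseudo-convex, and $\partial\Psi$ is pseudo-monotone, on
$\Omega$ and hence on $C$.
\end{theorem}

\begin{proof}
Let $u\in\partial\Psi(x)$ satisfy $\langle u,y-x\rangle\ge0$. The factor
in~\eqref{subgrad} is positive, so $\Psi(y)\ge\Psi(x)$. Lemma~\ref{key}, with $x$
and $y$ exchanged, then gives $\langle v,x-y\rangle\le0$ for every
$v\in\partial\Psi(y)$.
\end{proof}

The proof is unchanged when $I$ is any non-empty compact space, so it also covers
multivariate approximation.

\section{The variational inequality and its algorithms}\label{sec:vi}

In~\cite{DSU}, Theorem~\ref{main} is used to treat Problem~\eqref{problem} as a
variational inequality, with solution set
\[
S^*=\{x\in C:\ \exists u\in\partial\Psi(x)\ \text{such that}\
\langle u,y-x\rangle\ge0\ \forall y\in C\}.
\]
By Theorem~\ref{main}, every point of $S^*$ minimises $\Psi$ on $C$. Conversely, a
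minimiser of a locally Lipschitz function on a closed convex set always solves the
corresponding variational inequality~\cite[Section~2.4]{Cla}. Thus $S^*$ is the
solution set of~\eqref{problem}. Below, $P_K$ denotes the orthogonal projection
onto a closed convex set $K$.

\subsection{The linesearch algorithm}

Algorithm~F of~\cite{DSU} takes $\delta,\theta\in(0,1)$ and an arbitrary sequence
$(\beta_k)$ in a compact subinterval of $(0,\infty)$. At an iterate $x=x^k$ where
$\partial\Psi(x)=\{u\}$, it sets $z=P_C(x-\beta_ku)$. It then tries the points
$\bar x=x+\alpha(z-x)$, for $\alpha=1,\theta,\theta^2,\dots$, until some
$v\in\partial\Psi(\bar x)$ satisfies
\begin{equation}\label{test}
\langle v,x-z\rangle\ge\delta\langle u,x-z\rangle.
\end{equation}
With $H=\{y:\langle v,y-\bar x\rangle\le0\}$, the next iterate is $P_C(P_H(x))$ in
Variant~1 and $P_{C\cap H}(x)$ in Variant~2. The algorithm stops only at a point of
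$S^*$ or when the iterate does not move.

Theorem~4 of~\cite{DSU} asserts that an infinite sequence of iterates converges to
a point of $S^*$. We do not reprove this statement, since it fails as it stands.

\begin{example}\label{ex}
Let $f=0$, $I=[-2,2]$, $p_x(t)=a_0+a_1t$ and $q_x(t)=b$. Then
\[
\Psi(a_0,a_1,b)=\frac{|a_0|+2|a_1|}{b},\qquad C=\{b\ge1\},\qquad
S^*=\{(0,0,b):b\ge1\}.
\]
Take $\delta=\theta=1/2$ and start at $(1,1,3)$, which belongs to
\[
R=\{(a_0,a_1,b):\ 2a_0-a_1=1,\ a_1>0,\ b\ge3,\ a_1b\le3\}.
\]
We show that from any $x\in R$ a suitable $\beta\in[1,2]$ leads, in both variants,
to a different point of $R$. Since $a_0>1/2$ on $R$, this produces an infinite
sequence of iterates whose distance from $S^*$ always exceeds $1/2$.

For $x\in R$ we have $a_0,a_1\le1$ and $\psi:=\Psi(x)\le1$. The only subgradient
is $u=(1,2,-\psi)/b$. Choose an integer $j\ge0$ with
$\beta:=2^ja_1b/3\in[1,2]$. As $x-\beta u\in C$, the trial points are
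\[
\bar x=(\bar a_0,\bar a_1,\bar b)=x-\tau(1,2,-\psi),\qquad
\tau=2^ja_1/3,\ 2^{j-1}a_1/3,\ \dots,
\]
and $\tau\le\beta/b\le2/3$. Put $\bar\psi=\Psi(\bar x)$. The subgradients at
$\bar x$ are $v=(s_0,2s_1,-\bar\psi)/\bar b$, where $|s_i|\le1$, and
$s_i=\operatorname{sign}\bar a_i$ if $\bar a_i\ne0$. So~\eqref{test} reads
\begin{equation}\label{test2}
s_0+4s_1+\psi\bar\psi\ \ge\ \frac{\bar b}{2b}\,(5+\psi^2).
\end{equation}
If $\tau\ge2a_1/3$, then $s_1=-1$ and $\bar\psi\le\psi+5\tau/b<3$. The left-hand
side of~\eqref{test2} is negative, and the point is rejected. If $\tau=a_1/3$, then
$s_0=s_1=1$ and $\bar b\le10b/9$. The left-hand side is at least $5$ and the
right-hand side is at most $10/3$, so this point is accepted.

At the accepted point $0<\bar\psi<\psi\le1$, and therefore
\[
x^+:=P_H(x)=x-\rho\,(1,2,-\bar\psi),\qquad
\rho=\frac{a_1}{3}\cdot\frac{5+\psi\bar\psi}{5+\bar\psi^2}
\in\Bigl[\frac{a_1}{3},\frac{2a_1}{5}\Bigr].
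\]
It follows that $2a_0^+-a_1^+=1$, that $a_1/5\le a_1^+\le a_1/3$, and that
$b\le b^+\le b+2/5$. Hence $x^+\ne x$ and $x^+\in R$. Since $R\subset C$, both
variants return $x^+$.
\end{example}

The gap in~\cite{DSU} is in Case~2 of the proof of Theorem~4. There, subgradients
at the iterate and at the last rejected trial point are taken to approach each
other. In Example~\ref{ex} these two points lie on opposite sides of the plane
$a_1=0$, across which the gradient jumps.

\subsection{Convergence with prescribed steps}

Lemma~\ref{key} allows the usual analysis of the projected subgradient method for
convex functions (see~\cite{AIS}) to be applied to Problem~\eqref{problem}.

\begin{proposition}
Suppose that $S^*\ne\emptyset$. Let $\gamma_k>0$ satisfy $\sum\gamma_k=\infty$ and
$\sum\gamma_k^2<\infty$. For any $x^0\in C$ and any choice of
$u^k\in\partial\Psi(x^k)$, the sequence
\[
x^{k+1}=P_C\Bigl(x^k-\frac{\gamma_k}{1+\|u^k\|}\,u^k\Bigr)
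\]
converges to a point of $S^*$.
\end{proposition}

\begin{proof}
Let $x^*\in S^*$ and $M_k=(1+\|u^k\|)\max_Iq_{x^k}$. We have $q_{x^*}\ge1$ and
$\Psi(x^k)\ge\Psi(x^*)$. Since $P_C$ is nonexpansive, Lemma~\ref{key} gives
\[
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2
-\frac{2\gamma_k}{M_k}\bigl(\Psi(x^k)-\Psi(x^*)\bigr)+\gamma_k^2.
\]
Thus $\|x^k-x^*\|^2+\sum_{i\ge k}\gamma_i^2$ is nonincreasing, and $\|x^k-x^*\|$
converges for every $x^*\in S^*$. The iterates stay in a compact subset of $C$.
By~\eqref{clarke}, subgradients are bounded by local Lipschitz constants, so
$(M_k)$ is bounded. Summing the inequality yields
$\sum\gamma_k(\Psi(x^k)-\Psi(x^*))<\infty$, whence
$\liminf\Psi(x^k)=\Psi(x^*)$. Some cluster point therefore lies in $S^*$. Taking it
as $x^*$, we conclude that $\|x^k-x^*\|\to0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The maximal deviation satisfies the convex subgradient inequality up to a ratio of
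two denominators. This follows directly from the definitions. One application of
the inequality gives pseudo-convexity, and a second gives pseudo-monotonicity.
These properties do not make the linesearch algorithm of~\cite{DSU} convergent. The
inequality does, however, give convergence of the projected subgradient method
whenever a best approximation exists.

\end{document}
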